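# Private Insertion-Only Synthetic Graphs Need Nearly Linear Error to Track Degrees and Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Smith and Wagaman showed that the degree histogram and the edge, star and triangle counts of a growing bounded-degree graph can be released continually under node-differential privacy. Their error is polylogarithmic in the number $T$ of time steps and independent of the number $n$ of nodes. Their algorithms use a time-aware projection, which turns the input into another growing graph but is not itself private. We ask whether one can publish a growing graph with the right statistics in place of the numbers.

We show that this costs nearly linear error. For constant $\varepsilon$ and any $\delta\le 1/2$, every online $(\varepsilon,\delta)$-node- or edge-private algorithm that outputs an insertion-only stream of simple graphs has error $\Omega(n/\log^3 n)$ on one of five counts: edges, 2-stars, 3-stars, 4-stars and triangles. For the degree histogram together with the 2-star and triangle counts, the bound is $\Omega(n/\log^2 n)$, even if $o(n/\log^2 n)$ edge deletions are allowed. The hard streams have maximum degree at most 127 and $O(\log n)$ steps. The bounds use no computational assumptions.

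For fixed degree and $\varepsilon$, error polylogarithmic in $T/\delta$ becomes possible again if triangles are dropped, if deletions are unlimited, or if the algorithm sees the whole stream first. When $T$ and $1/\delta$ are polynomial in $n$, an inefficient algorithm with error $O(n/\log^* n)$ shows that our lower bounds cannot be raised to $\Omega(n)$.

## 1 Introduction

Analysts of a sensitive network often prefer a synthetic graph to a list of noisy statistics, because their existing tools can run on it. The degree distribution and the triangle count are standard targets for such a graph [JYC16]. When the real network grows, it is natural to require that the synthetic one grow too, so that a published contact is never withdrawn.

In the batch model, synthetic output costs at most a factor of two in error if running time is ignored. One releases noisy statistics and then searches for the graph that fits them best. We show that this equivalence fails badly for growing graphs under continual observation [DNPR10, CSS11].

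**Background: Time-aware Projections.** Jain, Smith and Wagaman [JSW24] gave the first continual release algorithms for graph statistics that are node-private on all streams and have polylogarithmic error on bounded-degree streams. Their main tool reads a graph stream and writes a bounded-degree graph stream in real time, without ever removing an edge. The projected stream must stay hidden, since it equals the input whenever the degree bound holds.

Can their results be strengthened so that the growing graph is itself private? We allow any synthetic graph, on any node set, and ask only that it preserve a constant number of the statistics they release.

### 1.1 Our Results

Write $h=(h_1,\dots,h_D)$ for the degree histogram, $s_j=\sum_v\binom{\deg v}{j}$ for the number of $j$-stars, and $\tau$ for the number of triangles. Thus $s_1$ is twice the number of edges.

| Output | Statistics | Error | Reference |
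|---|---|---|---|
| Numbers, online | $h,s_1,\dots,s_4,\tau$ | $\Lambda$ | [JSW24] |
| Growing graph, online | $h,s_2,\tau$ | $\Omega(n/\log^2 n)$ | Theorem 4.1(1) |
| Growing graph, online | $s_1,\dots,s_4,\tau$ | $\Omega(n/\log^3 n)$ | Theorem 4.1(2) |
| Growing graph, offline; or unrelated graphs, online | $h,s_1,\dots,s_4,\tau$ | $\Lambda$ | Theorem 5.1(1) |
| Growing graph, online | $h,s_1,\dots,s_4$; or $\tau$ alone | $\Lambda$ | Theorem 5.1(2) |
| Growing graph, online | $h,s_1,\dots,s_4,\tau$ | $O(n/\log^* n)+\sqrt n\,\Lambda$ | Theorem 5.1(3) |

*Table 1. Error under $(\varepsilon,\delta)$-node privacy on streams with at most $n$ nodes and degree at most $D=127$. Here $0<\varepsilon\le1$, $0<\delta\le1/2$, $T\ge 6\log_2 n+O(1)$, and $\Lambda=\mathrm{poly}(\log(T/\delta),1/\varepsilon)$.*

**Nearly Linear Lower Bounds.** Publishing the empty graph has error $O(n)$. Our lower bounds say that no private growing graph beats this by more than a polylogarithmic factor. They also hold for edge privacy, and when privacy is required only on bounded-degree inputs. In terms of $T$ alone, the error for constant $\varepsilon$ is $2^{\Omega(T)}$, compared with $\mathrm{polylog}\,T$ for releasing the numbers.

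**What Causes the Error.** Without privacy, one can copy the input. Table 1 shows that the other ingredients are needed as well: the algorithm must be online, its edges must be hard to withdraw, and it must track degrees and triangles together.

**What Remains Open.** We do not close the gap between $n/\log^2 n$ and $n/\log^* n$. We also do not know whether edges, 2-stars and triangles alone are hard. Our constants, including 127, are large and not optimized.

### 1.2 Techniques

**Amplifying One Bit.** The hard stream hides a set $W\subseteq\{0,1\}^k$ by making one node *active* for each element of $W$. It then reveals a random string $r$, one bit per round. In round $j$, the active nodes that disagree with $r_j$ die, and each of the others activates two successors. After $k$ rounds there are $2^k$ active nodes if $r\in W$, and none otherwise. This count is not sensitive, since it depends on many edges that arrive late.

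We force the synthetic graph to run a process of the same kind. It may choose any wiring, but must do so before seeing $r$, and it may activate some nodes without justification. Because the remaining bits of $r$ are unknown, each such node has at most one expected descendant at the end. So the early output must already predict whether $r\in W$, which violates privacy.

**Enforcing the Process with Counts.** The main difficulty is that our statistics ignore node names. The histogram says how many nodes of each degree gain an edge, but not which nodes are joined. We arrange that the true stream closes the largest number of triangles compatible with those degree changes. An accurate synthetic stream must nearly attain this maximum, which determines the local structure of almost all of its edges.

### 1.3 Related Work

Continual release of graph statistics under a degree promise was studied in [SLMVC18, FHO21], and [JSW24] removed the promise. Aden-Ali et al. [ASSSU26] recently gave a randomized projection with better node stability; its output also stays internal. Lower bounds for releasing numbers, such as those in [FHO21, JSW24], cannot exceed the polylogarithmic upper bounds for our statistics. We know of no earlier lower bound that separates growing synthetic graphs from numerical release for these statistics.

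Bun et al. [BGNZ24] study synthetic longitudinal records that must remain consistent over time. Our algorithm for degrees adapts their padding idea. Other positive results concern synthetic point sets [HVZ24] and weighted graphs that preserve cuts and spectra [LUZ24]. Cohen et al. [CDK+26] show that a different consistency requirement, retroactivity under deletions, can raise the error from polylogarithmic to polynomial.

In the batch model, synthetic data can be computationally hard to produce [DNRRV09, UV11]. Our use of simple counts to enforce local consistency is in the spirit of Ullman and Vadhan [UV11], although our obstruction is information-theoretic. The wiring of our hard stream is the standard layered de Bruijn network, and the last step of the proof is a standard membership inference argument.

### 1.4 Organization of This Manuscript

Section 2 fixes the model. Section 3 proves the lower bound when the output has bounded degree. Section 4 removes that assumption and treats deletions and the five counts. Section 5 gives the upper bounds.

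## 2 Preliminaries

A *graph stream* is a sequence $\emptyset=G_0\subseteq G_1\subseteq\dots\subseteq G_T$ of finite simple graphs. It is *$D$-bounded* if all degrees are at most $D$. We treat absent nodes as having degree 0, and all our statistics ignore isolated nodes. For $i\ge 1$, $h_i(G)$ is the number of nodes of degree exactly $i$.

**Definition 2.1 (Privacy, following [JSW24]).** Two streams are *node neighbors* if they differ by one node and its edges. They are *edge neighbors* if they differ by one edge, by one isolated node, or by one degree-one node and its edge. An algorithm is *$(\varepsilon,\delta)$-node-DP* (or *edge-DP*) if, for all such neighbors $G,G'$ and every event $E$ about the entire output sequence,
$$\Pr_G[E]\le e^\varepsilon\Pr_{G'}[E]+\delta .$$
The guarantee is *$D$-restricted* if it is required only for $D$-bounded neighbors.

**Definition 2.2 (Generator).** A *generator* is a randomized online algorithm that knows $n$ and $T$ and, after reading $G_t$, outputs a finite simple graph $H_t$. We put $H_0=\emptyset$.

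- It is *insertion-only* if $H_{t-1}\subseteq H_t$ always holds.
- It *makes at most $R$ deletions* if $\sum_t|E(H_{t-1})\setminus E(H_t)|\le R$ always holds.
- It has *error $\alpha$* for a list of statistics if the following holds on every fixed $D$-bounded stream with at most $n$ nodes. With probability at least $0.99$, $|f(H_t)-f(G_t)|\le\alpha$ for every $t$ and every coordinate $f$ in the list.

Section 5 uses two results from [JSW24]. In both, $T\ge2$ and $\beta>0$ is any constant.

**Theorem 2.3 ([JSW24, Theorem 4.1]).** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. There are $D'=D+O(\log(T/\delta)/\varepsilon)$ and $\varepsilon'=\Theta(\varepsilon/D')$ such that any $D'$-restricted $(\varepsilon',0)$-edge-DP online algorithm can be converted into an $(\varepsilon,\delta)$-node-DP one. The new algorithm runs the old one on a projected stream and may halt. On a $D$-bounded input, the projection is the identity and the probability of halting is at most $\beta$.

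If this algorithm halts, we simply repeat its last output.

**Lemma 2.4 ([JSW24, Lemmas 5.3 and 5.4]).** With probability $1-\beta$, the degree histogram and the triangle count of a $D'$-bounded stream can be estimated at all steps within $\mathrm{poly}(D',\log T)/\varepsilon'$ under $D'$-restricted $(\varepsilon',0)$-edge-DP. The edge count can be estimated within $O(\log^{5/2}T/\varepsilon')$ under unrestricted $(\varepsilon',0)$-edge-DP.

## 3 A Lower Bound for Degree-Bounded Generators

Throughout Sections 3 and 4, $D=127$ and all hidden constants are absolute.

**Theorem 3.1 (Degree-bounded output).** Let $\varepsilon\ge0$, $\delta\le1/2$ and $T\ge6\log_2n+61$. Consider an insertion-only generator whose outputs are $D$-bounded and which is $D$-restricted $(\varepsilon,\delta)$-node-DP or edge-DP. If it has error $\alpha\ge1$ for $(h,\tau)$, then
$$\alpha=\Omega\big(e^{-\varepsilon}n/\log^2n\big).$$

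### 3.1 The Hard Streams

Fix $k\ge1$, and let $N=2^k$ and $M=(k+1)N/2$. For $W\subseteq\{0,1\}^k$ and $r\in\{0,1\}^k$ we define a stream $G^{W,r}$ with $6k+61$ steps. Each step comes with one or two *listed moves* $d\to d'$, which describe all its degree changes.

**Sites and Arcs.** For $j\in\mathbb Z_{k+1}$, $a\in\{0,1\}^k$, $b\in\{0,1\}^{k-1}$ and $c,i\in\{0,1\}$, there are nodes $z(j,a)$, $x_c(j,b)$ and $y_i(j,b)$, called *sites*. They form five *classes* $Z,X_0,X_1,Y_0,Y_1$, numbered $0,\dots,4$ in that order. The *arcs* are the pairs
$$z(j,cb)\to x_c(j,b),\qquad x_c(j,b)\to y_i(j,b),\qquad y_i(j,b)\to z(j+1,bi).$$
An arc is not an edge of the graph until we insert it.

**Pools (steps 1–26).** Let $d_f=128-3f$ for $f=1,\dots,26$, so that $50\le d_f\le125$. In step $f$, we add $4M$ disjoint cliques with $d_f+1$ nodes each. Their nodes are the *anchors of pool $f$*. One edge in each clique is *marked*. The listed move is $0\to d_f$.

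The next 34 steps are *ear steps*. An ear step uses one pool and a set of sites of equal degree. It joins each of these sites to both ends of a marked edge of that pool, using a different marked edge for each site. Its listed moves are a *site move*, which adds 2 to the degree, and an *anchor move*, which adds 1.

**Padding (steps 27–46).** For $f=1,\dots,20$, perform an ear step with pool $f$ on all sites whose class number is at least $f/5$. The moves are $2f-2\to2f$ and $d_f\to d_f+1$. Afterwards, the sites of class number $q$ have degree $10q$.

**Wiring (steps 47–60).** The six remaining pools *serve* the following lists of classes:
$$(Z,X_0,X_1),\qquad (Z,Y_0,Y_1),\qquad (X_c,Y_i)\ \text{ for } c,i\in\{0,1\}.$$
For each arc, exactly one pool serves the classes of both its ends. Assign the arc its own marked edge in that pool. Every site of a served class lies on exactly one arc assigned to the pool.

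For each of these pools, and each class on its list in order, perform an ear step that attaches every site of the class to the marked edge of its arc. The anchor move is $d_f\to d_f+1$ for the first class on the list, and $d_f+1\to d_f+2$ for the others.

The five classes now have degrees $4,16,26,36,46$, which we call their *rest degrees*. Steps 1–60 do not depend on $W$ or $r$.

**Seeding (step 61).** Attach a new leaf to $z(0,a)$ for each $a\in W$. The moves are $4\to5$ and $0\to1$.

**Rounds $j=1,\dots,k$.** Let $c=r_j$, and let $\rho$ be the rest degree of $X_c$. Round $j$ consists of six steps.

| | Edges inserted | Listed moves |
|---|---|---|
| (a) | All arcs from sites of degree 5 to $X_c$ | $5\to6$, $\ \rho\to\rho+1$ |
| (b) | A new leaf at each site that still has degree 5 | $5\to6$, $\ 0\to1$ |
| (c) | All arcs from sites of degree $\rho+1$ to $Y_0$ | $\rho+1\to\rho+2$, $\ 36\to37$ |
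| (d) | All arcs from sites of degree $\rho+2$ to $Y_1$ | $\rho+2\to\rho+3$, $\ 46\to47$ |
| (e) | All arcs from sites of degree 37 to $Z$ | $37\to38$, $\ 4\to5$ |
| (f) | All arcs from sites of degree 47 to $Z$ | $47\to48$, $\ 4\to5$ |

The steps other than (b) are *transfer steps*. Their first move is the *tail move* and their second is the *head move*.

The stream is $D$-bounded and has $O(kN)$ nodes. An ear step creates one triangle per site. A transfer step inserts a matching whose heads previously had only anchors as neighbors, so it creates exactly two triangles per arc. By induction, the nodes of degree 5 after round $j$ are
$$\{z(j,bs):\ b\in\{0,1\}^{k-j},\ r_1\cdots r_jb\in W,\ s\in\{0,1\}^j\}.$$
In particular,
$$h_5(G_{61})=|W|,\qquad h_5(G_{6k+61})=N\cdot\mathbf 1[r\in W].\tag{1}$$

**Proposition 3.2.** Let $\varepsilon\ge0$ and $\delta\le1/2$. Consider an online algorithm with insertion-only, $D$-bounded outputs that has error $\alpha\ge1$ for $(h,\tau)$ on every stream $G^{W,r}$. Suppose that $(H_1,\dots,H_{61})$ is $(\varepsilon,\delta)$-DP with respect to adding or removing one element of $W$. Then $\alpha=\Omega(e^{-\varepsilon}N/k)$.

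*Proof of Theorem 3.1.* For bounded $n$ the claim follows from $\alpha\ge 1$. Otherwise take the largest $k$ for which the hard streams have at most $n$ nodes, and extend them by empty steps to length $T$. Then $N/k=\Theta(n/\log^2n)$.

Consider two sets $W$ that differ in one element, and cut off their streams after step 61. The resulting streams differ by one leaf and its edge, so they are both node neighbors and edge neighbors. The first 61 outputs do not depend on later input. Hence Proposition 3.2 applies. ∎

The rest of this section proves Proposition 3.2. Let $\mathcal E$ be the event that the error is at most $\alpha$ at every step. We repeatedly use that each node of $H$ lies in $O(1)$ triangles.

### 3.2 The Histogram Determines the Moves

A node *crosses threshold $\theta$* in a step if its degree goes from less than $\theta$ to at least $\theta$. A node of $H$ is *stray* in a step if its degree changes in a way that is not a listed move.

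**Lemma 3.3.** On $\mathcal E$, each step has $O(\alpha)$ stray nodes. The number of nodes that cross a given threshold, or make a given listed move, differs by $O(\alpha)$ between $G$ and $H$.

*Proof.* The number of nodes that cross $\theta$ is the increment of $h_\theta+\dots+h_D$. It therefore differs by at most $2D\alpha$ between the streams.

In every step, the closed intervals $[d,d']$ of the listed moves are disjoint. Also, no node of $G$ has a degree strictly inside one of them, either just before or just after the step. For pool steps this holds because $d_f$ is decreasing, and for ear steps because all site degrees are even. The other steps have only unit moves.

A stray node thus either crosses a threshold that no node of $G$ crosses, or starts or ends strictly inside one of these intervals. There are $O(\alpha)$ nodes of each kind. Finally, a node that is not stray makes the move $d\to d'$ exactly when it crosses $d'$. ∎

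### 3.3 The Triangle Count Forces a Wiring

**Definition 3.4 (Core).** A node of $H$ is *discarded* in step $t\le60$ if it is stray in that step or if one of the following holds.

1. It moves in a pool step, and its neighborhood in $H_t$ is not a clique.
2. It makes the site move of an ear step, and its two new neighbors are not a pair of adjacent nodes that both make the anchor move.
3. It makes the anchor move of an ear step, and its new neighbor does not make the site move.

The *core* $K_t$ is the subgraph of $H_t$ induced by the nodes not discarded in steps $1,\dots,t$. Put $K=K_{60}$.

We reuse the vocabulary of $G$ for the core. A node of $K_t$ is an *anchor of pool $f$* if it moved in step $f\le 26$, and a *site* otherwise. Degrees always refer to $H$.

An anchor of pool $f$ keeps its degree in $[d_f,d_f+2]$, so after step $f$ it moves only in ear steps that use pool $f$. A site has degree below 50 and makes only site moves. From step 46 on, the *class* of a site is the one numbered $\lfloor\deg/10\rfloor$. No listed move after step 46 changes the class of a site.

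**Lemma 3.5 (Structure of the core).** For every $t\le60$, the graph $K_t$ has the following properties.

- **(S1)** Each pool induces a disjoint union of cliques.
- **(S2)** Every edge that is not inside a pool joins a site to an anchor.
- **(S3)** A site has at most two neighbors in each pool. If it has two, they are adjacent.
- **(S4)** An anchor of a padding pool is adjacent to at most one site. An anchor of a wiring pool is adjacent to at most two sites, and these lie in distinct classes served by the pool.

*Proof.* Core edges from a pool step lie inside that pool, and by condition 1 they form no induced path on three nodes. By conditions 2 and 3, core edges from an ear step join a site to an anchor. This gives (S1) and (S2).

A padding pool is used in one ear step, and the steps that use a wiring pool involve distinct classes. So a site moves in at most one step per pool, and condition 2 gives (S3). An anchor gains at most one edge per ear step and at most two in all, which gives (S4). ∎

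**Lemma 3.6 (The core is large).** On $\mathcal E$, only $O(\alpha)$ nodes are discarded.

*Proof.* There are 60 steps, so it suffices to bound the discards in step $t$, assuming that $O(\alpha)$ nodes were discarded earlier. Lemma 3.3 handles the strays.

*Pool step.* Suppose $m$ nodes of $G$ make the move $0\to d$. They create $\frac m3\binom d2$ triangles. In $H$, there are $m\pm O(\alpha)$ nodes that make this move. They were isolated before, so each new triangle consists entirely of such nodes or contains a stray.

Hence the numbers of triangles through these nodes sum to at least $m\binom d2-O(\alpha)$. Each summand is at most $\binom d2$, with equality only if the node's neighborhood is a clique. So $O(\alpha)$ nodes meet condition 1.

*Ear step.* Suppose $m$ sites of $G$ move, creating $m$ triangles. Let $U$ and $V$ be the sets of nodes of $K_{t-1}$ that make the site move and the anchor move, respectively. At least $m-O(\alpha)$ new triangles of $H$ avoid all strays and all earlier discards. We count these triangles. Their new edges lie inside $U\cup V$.

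In $K_{t-1}$ there is no edge inside $U$, by (S2). There is no edge between $U$ and $V$, since the nodes of $U$ have not yet used this pool. Moreover, two nonadjacent nodes of $U\cup V$ have no common neighbor in $K_{t-1}$:

- For two nodes of $U$, which have equal degree, this follows from (S2) and (S4).
- For two nodes of $V$, it follows from (S1)–(S3).
- The neighbors of a node of $U$ are anchors of other pools, and by (S2) these have no neighbors in $V$.

So each triangle that we count has two new edges. They meet at some $u\in U$, because a node of $V$ gains only one edge.

The other two nodes cannot lie one in $U$ and one in $V$. The edge between them would then be new, giving the node of $V$ two new edges. If both lie in $V$, then $u$ escapes condition 2. If both lie in $U$, then the triangle uses all the new edges of three nodes of $U$, each of which meets condition 2.

Let $g$ be the number of nodes of $U$ that escape condition 2. We have shown that
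$$m-O(\alpha)\le g+\tfrac13(|U|-g).$$
Since $|U|\le m+O(\alpha)$, this gives $|U|-g=O(\alpha)$ and $g\ge m-O(\alpha)$. The $2g$ distinct new neighbors of these $g$ nodes escape condition 3. At most $2m+O(\alpha)$ nodes make the anchor move, so $O(\alpha)$ nodes meet condition 3. ∎

Let $u,v$ be sites of $K$ whose classes form one of the pairs $(Z,X_c)$, $(X_c,Y_i)$ or $(Y_i,Z)$. Write $u\Rightarrow v$, and call this a *link*, if they have two common neighbors in $K$. For a set $S$ of nodes, define
$$\Phi_c(S)=\{v:\ u\Rightarrow x\Rightarrow y\Rightarrow v\text{ for some }u\in S,\ x\text{ in class }X_c,\text{ and }y\}.$$
For a string $w=w_1\cdots w_\ell$, let $\Phi_w=\Phi_{w_\ell}\circ\dots\circ\Phi_{w_1}$. These maps preserve unions and depend only on $H_1,\dots,H_{60}$.

**Lemma 3.7 (No growth on average).** Two sites whose classes form one of the pairs above have at most two common neighbors in $K$. A site of $Z$ or $Y_i$ has at most one outgoing link, and a site of $X_c$ has at most two. Consequently, for every finite set $S$ and every $\ell\ge0$,
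$$\sum_{w\in\{0,1\}^\ell}|\Phi_w(S)|\le2^\ell|S|.\tag{2}$$

*Proof.* By (S2) and (S4), the common neighbors of $u$ and $v$ lie in the unique pool that serves both classes. By (S3) there are at most two. If there are two, they are all the neighbors of $u$ in that pool, and by (S4) they are adjacent to no third site. So $u$ has at most one outgoing link per pool.

Links leaving $Z$ use one pool, as do links leaving $Y_i$. Links leaving $X_c$ use two pools. This gives the stated bounds on outgoing links, and hence $|\Phi_0(S)|+|\Phi_1(S)|\le2|S|$. Inequality (2) follows by induction. ∎

### 3.4 The Output Follows Its Wiring

Let $S_j$ be the set of nodes of degree 5 in $H$ after round $j$, with $S_0$ taken after step 61. Let
$$B_j=S_j\setminus\Phi_{r_j}(S_{j-1}).$$

**Lemma 3.8.** There is an absolute constant $C$ such that $\sum_{j=1}^k|B_j|\le Ck\alpha$ on $\mathcal E$.

*Proof.* Call a node *clean* if it is in $K$ and is never stray. By Lemmas 3.3 and 3.6, only $O(k\alpha)$ nodes are not clean. Let $e_t$ be $\alpha$ plus the number of triangles created in step $t$ that contain such a node. Each triangle is created once, so $\sum_te_t=O(k\alpha)$.

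Call an edge *late* if it is inserted after step 60. Clean anchors have no late edges. Every listed move after step 60 adds 1 to the degree, and none ends at a rest degree. So a clean node that is about to make a head move has no late edges. One that is about to make a tail move has at most two.

*One transfer step.* Suppose $G$ inserts $m$ arcs in step $t$. Let $P$ and $Q$ be the sets of clean nodes that make the tail move and the head move, respectively. At least $2m-O(e_t)$ new triangles of $H$ are entirely clean. Each has exactly one new edge $uv$, with $u,v\in P\cup Q$. We bound the number of clean triangles on such an edge.

- If $u,v\in Q$, their common clean neighbors are common neighbors in $K$. By (S2) and (S4) there are none.
- If $u\in P$ and $v\in Q$, their common clean neighbors are anchors, and so are common neighbors in $K$. There are two if $u\Rightarrow v$, and at most one otherwise, counting in $K$.
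- If $u,v\in P$, they share no clean anchor, by (S4). A common clean site is joined to $u$ by a late edge, by (S2). So there are at most two.

Let $g$ be the number of new edges $uv$ with $u\in P$, $v\in Q$ and $u\Rightarrow v$. We say that such a node $v$ is *explained* by $u$. Charging triangles to endpoints in $P$ gives
$$2m-O(e_t)\le 2g+(|P|-g)\le g+m+O(\alpha).$$
Hence $g\ge m-O(e_t)$. By Lemma 3.3, all but $O(e_t)$ of the nodes that make the head move are explained.

*One round.* Fix $j$, let $c=r_j$, and let $\rho$ be the rest degree of $X_c$. Call a node *exceptional* if any of the following holds.

- It is stray in this round, or it makes an unexplained head move in this round.
- It has degree $\rho+1$, $\rho+2$, $37$ or $47$ at the start of the round.
- It has degree 5 just after step (b).

The stream $G$ has no nodes of the last two kinds. So the number of exceptional nodes is $O(\sum_te_t)$, where the sum is over the steps of this round.

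Take $v\in S_j$. If $v$ is not exceptional, it reached degree 5 in step (e) or (f), explained by some $y$. If $y$ is not exceptional, it made the head move of step (c) or (d), explained by some $x$ in class $X_c$. If $x$ is not exceptional, it made the head move of step (a), explained by some $u$. This node $u$ had degree 5 at the start of the round, so $v\in\Phi_c(S_{j-1})$.

Every $v\in B_j$ is therefore exceptional, or is reached by one link from an exceptional $y$, or by two links from an exceptional $x$. By Lemma 3.7, each exceptional node accounts for $O(1)$ members of $B_j$. Summing over the rounds completes the proof. ∎

### 3.5 Proof of Proposition 3.2

Let $p=e^{-\varepsilon}/20$. Put each string in $W$ independently with probability $p$, and choose $r$ uniformly and independently. Suppose for a contradiction that $\alpha\le\kappa pN/k$, where $\kappa$ is a small absolute constant. Since $\alpha\ge1$, we have $pN\ge1/\kappa$.

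From the first 61 outputs, compute
$$\widehat W=\{w\in\{0,1\}^k:\ |\Phi_w(S_0)|\ge N/2\}$$
if $|S_0|\le3pN$, and set $\widehat W=\emptyset$ otherwise. By (2), we always have $|\widehat W|\le6pN$.

**Privacy.** The set $\widehat W$ is independent of $r$, so $\Pr[r\in\widehat W]\le6p$. Apply privacy for each fixed $r$ and $W\setminus\{r\}$, and then average. This gives
$$\Pr[r\in\widehat W\mid r\in W]\le e^\varepsilon\Pr[r\in\widehat W\mid r\notin W]+\delta\le\frac{6pe^\varepsilon}{1-p}+\frac12<0.82.\tag{3}$$

**Accuracy.** Unrolling the definition of $B_j$ gives
$$S_k\subseteq\Phi_r(S_0)\cup\bigcup_{j=1}^k\Phi_{r_{j+1}\cdots r_k}(B_j).\tag{4}$$
Let $B_j'=B_j$ if $\sum_{i\le j}|B_i|\le Ck\alpha$, and let $B'_j=\emptyset$ otherwise. Then $\sum_j|B_j'|\le Ck\alpha$ always. On $\mathcal E$, Lemma 3.8 gives $B'_j=B_j$ for all $j$. Put
$$\Xi=\sum_{j=1}^k|\Phi_{r_{j+1}\cdots r_k}(B'_j)|.$$

The algorithm is online, so the links and the set $B'_j$ are determined by $W$, the algorithm's coins and $r_1,\dots,r_j$. Conditioned on these, the remaining bits of $r$ are uniform. Inequality (2) therefore gives $\mathbb E\,\Xi\le Ck\alpha$.

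Now condition on $r\in W$, an event of probability $p$. We bound three failure probabilities.

- By Markov's inequality, $\Xi\ge N/4$ has conditional probability at most $4Ck\alpha/(pN)\le4C\kappa$.
- The size $|W|$ is distributed as $1+\mathrm{Bin}(N-1,p)$. By Chebyshev's inequality, $|W|>2pN$ has probability $O(\kappa)$.
- The event $\mathcal E$ fails with probability at most $0.01$, since accuracy holds for each fixed stream.

Suppose none of these failures occurs. By (1), $|S_0|\le|W|+\alpha\le3pN$ and $|S_k|\ge N-\alpha\ge3N/4$. Then (4) gives $|\Phi_r(S_0)|\ge N/2$, so $r\in\widehat W$. For small enough $\kappa$ we obtain $\Pr[r\in\widehat W\mid r\in W]\ge0.9$, contradicting (3). ∎

## 4 From Degree-Bounded Generators to Arbitrary Generators

A few nodes of very high degree could supply many triangles without affecting $h_1,\dots,h_D$. Star counts rule this out.

**Theorem 4.1 (Main lower bound).** There is an absolute constant $T_0$ such that the following holds. Let $\varepsilon\ge0$, $\delta\le1/2$, $\alpha\ge1$ and $T\ge6\log_2n+T_0$. Consider a generator that is $D$-restricted $(\varepsilon,\delta)$-node-DP or edge-DP, with no bound on the degrees of its outputs.

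1. **(Histogram, with deletions.)** If it makes at most $R$ deletions and has error $\alpha$ for $(h,s_2,\tau)$, then $\alpha+R=\Omega(e^{-\varepsilon}n/\log^2n)$.
2. **(Five counts.)** If it is insertion-only and has error $\alpha$ for $(s_1,s_2,s_3,s_4,\tau)$, then $\alpha=\Omega(e^{-\varepsilon}n/\log^3n)$.

Both proofs post-process the output with the time-aware projection of [JSW24] that is based on [BBDS13]. Consider each edge when it first appears in an output. Keep it forever if each endpoint has fewer than $D$ previously considered edges, and reject it otherwise. The resulting stream $H^*$ is insertion-only and $D$-bounded, and it is computed online.

### 4.1 Proof of Item (1)

Assume the output is accurate, and fix $t$. Then
$$\sum_{v:\ \deg_{H_t}v>D}\binom{\deg_{H_t} v}2=s_2(H_t)-\sum_{i\le D}\binom i2h_i(H_t)=O(\alpha),$$
because the same expression vanishes for $G_t$. So only $O(\alpha)$ edges and triangles of $H_t$ touch a node of degree above $D$. Deleting those edges leaves a $D$-bounded graph $H_t^\circ$ with error $O(\alpha)$ for $(h,\tau)$.

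Let $U_t=H_1\cup\dots\cup H_t$. It has $O(\alpha+R)$ edges outside $H_t^\circ$. The number of edges rejected by time $t$ is at most
$$\sum_v\max\{\deg_{U_t}v-D,0\}\le2|E(U_t)\setminus E(H^\circ_t)|=O(\alpha+R).$$
Thus the $D$-bounded graphs $H_t^*$ and $H_t^\circ$ differ in $O(\alpha+R)$ edges. It follows that $H^*$ has error $O(\alpha+R)$ for $(h,\tau)$, and Theorem 3.1 applies. ∎

### 4.2 Proof of Item (2)

We modify the hard streams so that four star counts determine the whole histogram.

**The Modified Streams.** First, split each pool step into at most 125 steps. Insert its cliques one perfect matching at a time if $d_f$ is odd, and one 2-factor at a time if $d_f$ is even.

Second, after the last round, add one step for each $\theta=2,\dots,D$. This step inserts a maximal matching of nonadjacent pairs among the nodes of degree $\theta-1$. The unmatched nodes form a clique, so there are at most $D$ of them. In the final graph, all but $O(1)$ nodes have degree $D$.

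The modified stream has $T'=6k+O(1)$ steps. The thresholds crossed in step $t$ lie in a set $\Theta_t$ of the form $\{a\}$, $\{a,b\}$ or $\{a,a+1,b\}$. In these three cases, let $q_t(\theta)$ be
$$(\theta-a)^4,\qquad(\theta-a)^2(\theta-b)^2,\qquad(\theta-a)(\theta-a-1)(\theta-b)^2,$$
respectively. This monic quartic has bounded coefficients, vanishes on $\Theta_t$, and is at least 1 at every other integer.

**Lemma 4.2.** Suppose an insertion-only stream $H$ matches $(s_1,\dots,s_4,\tau)$ within $\alpha\ge1$ at every step of a modified stream $G$. Then $H^*$ matches $(h,\tau)$ within $O(k\alpha)$ at every step.

*Proof.* The polynomial $\psi(d)=d^2(d-D)^2$ is a linear combination of $\binom d1,\dots,\binom d4$. Its sum over the nodes of $G_{T'}$ is $O(1)$, so its sum over the nodes of $H_{T'}$ is $O(\alpha)$.

This has two consequences. All but $O(\alpha)$ non-isolated nodes of $H_{T'}$ have degree $D$. Also, $\sum(\deg v)^4=O(\alpha)$ over the *heavy* nodes, meaning those of final degree above $D$.

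Every rejected edge touches a heavy node. Heavy nodes have $O(\alpha)$ incident edges in total, lie in $O(\alpha)$ triangles, and contribute $O(\alpha)$ to each star count. All other nodes have bounded degree. So $H^*$ still has error $O(\alpha)$ for the five counts at every step.

At time $T'$, all but $O(\alpha)$ non-isolated nodes of $H^*$ have degree $D$. Together with the accuracy of $s_1$, this shows that its final histogram has error $O(\alpha)$.

Let $\Delta_t(\theta)$ be the number of nodes that cross $\theta$ in step $t$ of $H^*$, minus the same number for $G$. A crossing of $\theta$ increases $s_{i+1}$ by $\binom{\theta-1}i$. Therefore
$$\Big|\sum_{\theta=1}^D\theta^i\Delta_t(\theta)\Big|=O(\alpha)\qquad\text{for all }t\text{ and }i=0,1,2,3.\tag{5}$$
The final histogram gives $|\sum_t\Delta_t(\theta)|=O(\alpha)$ for each $\theta$. Since every $q_t$ is monic, we obtain
$$\sum_t\sum_\theta q_t(\theta)\Delta_t(\theta)=\sum_\theta\theta^4\sum_t\Delta_t(\theta)+O(T'\alpha)=O(k\alpha).$$

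The terms with $\theta\in\Theta_t$ vanish. For $\theta\notin\Theta_t$ we have $q_t(\theta)\ge1$ and $\Delta_t(\theta)\ge0$. So the quantities $o_t=\sum_{\theta\notin\Theta_t}\Delta_t(\theta)$ sum to $O(k\alpha)$.

Finally, $|\Theta_t|\le3$. Inverting a Vandermonde matrix in (5) gives $|\Delta_t(\theta)|=O(\alpha+o_t)$ for $\theta\in\Theta_t$. Hence $\sum_{t,\theta}|\Delta_t(\theta)|=O(k\alpha)$, which bounds the histogram error at every step. ∎

To finish, choose $k$ as in Theorem 3.1. Run the generator on the modified streams, and read $H^*$ at the end of each original step. This is an online algorithm for the original streams. Its outputs through the seeding step are private in $W$, as before, and by Lemma 4.2 it has error $O(k\alpha)$. Proposition 3.2 gives $k\alpha=\Omega(e^{-\varepsilon}N/k)$, which proves item (2). ∎

## 5 Upper Bounds on Error

**Theorem 5.1.** Fix any $D$. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $T\ge2$. There are $(\varepsilon,\delta)$-node-DP algorithms with the following guarantees on $D$-bounded streams with at most $n$ nodes, where $\Lambda=\mathrm{poly}(\log(T/\delta),1/\varepsilon)$.

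1. **(Deletions or foresight.)** A generator with unlimited deletions has error $\Lambda$ for $(h,s_1,\dots,s_4,\tau)$. So does an algorithm that reads the whole input and then outputs an insertion-only stream.
2. **(Degrees or triangles.)** An insertion-only generator has error $\Lambda$ for $(h,s_1,\dots,s_4)$. Another has error $\Lambda$ for $\tau$.
3. **(Sublinear error.)** An insertion-only generator has error $O(n/\log^*n)+\sqrt n\,\Lambda$ for $(h,s_1,\dots,s_4,\tau)$.

We make no claim about running time in items (1) and (3).

*Proof.* Theorem 2.3 and Lemma 2.4 give node-private integer estimates of $h$ and $\tau$ with error at most $\Lambda$. For $D$-bounded graphs, the star counts are fixed linear functions of $h$. Items (1) and (2) only post-process these estimates.

**Item (1).** Output the $D$-bounded graph on $[n]$ that best fits the current estimates in maximum norm. In the offline case, output the best-fitting $D$-bounded stream on $[n]$. A copy of the input is a candidate, so the error at most doubles.

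**Item (2).** For $\tau$, add disjoint triangles to match the running maximum of the estimates.

For degrees, note that $h_i+\dots+h_D$ is nondecreasing in time. Running maxima therefore give nondecreasing integer estimates $\widehat c_i(t)$ of these sums, with some integer error bound $\gamma=O(\Lambda)$. Set the padded targets
$$a_i(t)=\widehat c_i(t)+(D+1-i)(2\gamma+D+2).$$
At time $t$, process $i=1,\dots,D$ in order. While fewer than $a_i(t)$ nodes have degree at least $i$, join two nonadjacent nodes of degree exactly $i-1$. For $i=1$, use new nodes. Stop the loop if no such pair exists.

When the estimates are accurate and $i\ge2$, more than $a_{i-1}(t)-a_i(t)\ge D+2$ nodes have degree $i-1$ during this loop. So a nonadjacent pair does exist. Each insertion raises the number of nodes of degree at least $i$ by two and leaves the other cumulative counts unchanged. That number thus ends at $a_i(t)$ or $a_i(t)+1$. The output is $D$-bounded and has histogram error $O(\gamma+1)$.

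**Item (3).** By Theorem 2.3, it suffices to give an $(\varepsilon',0)$-edge-DP generator with error
$$O\big(n/\log^*n+(\sqrt n+\log^{5/2}T)/\varepsilon'\big).$$
We classify graphs by their possible futures, using the bounded-depth types familiar from modal logic [HM85]. We may assume that $n$ is large.

Let $\mathcal G$ be the set of $D$-bounded graphs on $[n]$, let $f$ be the vector of statistics, and let $m=\lfloor(\log^*n)/2\rfloor$. For $F\in\mathcal G$, define
$$\mathrm{tp}_0(F)=\lfloor mf(F)/n\rfloor,\qquad \mathrm{tp}_j(F)=\big(\mathrm{tp}_0(F),\ \{\mathrm{tp}_{j-1}(F'):F\subseteq F'\in\mathcal G\}\big).$$
The numbers $\nu_j$ of types satisfy $\nu_0\le m^{O(1)}$ and $\nu_j\le\nu_02^{\nu_{j-1}}$. Hence $\nu_j\le\log n$ for all $j\le m$.

For any graph $G$ and type $\sigma$, let $\mathrm{dist}(G,\sigma)$ be the least number of edge changes that make $G$ isomorphic to a graph of type $\sigma$, ignoring isolated nodes. This score has edge sensitivity 1.

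The generator starts with the edgeless graph on $[n]$. It spends $\varepsilon'/2$ to track the edge count within $\gamma=O(\log^{5/2}T/\varepsilon')$. It updates its output whenever the estimate has grown by at least $Dn/m$ since the last update, making at most $m$ updates in all.

At the $j$th update, the candidates are the types $\mathrm{tp}_{m-j}(F')$ of the supergraphs $F'\in\mathcal G$ of the current output. The generator selects one by the exponential mechanism [MT07], with score $-\mathrm{dist}(G_t,\cdot)$ and budget $\varepsilon'/(2m)$. It then moves to a supergraph of the selected type. By composition, it is $(\varepsilon',0)$-edge-DP. With probability $0.999$, every selected score is within
$$\eta=O\big(m\log(m\log n)/\varepsilon'\big)$$
of the best available score.

Let $\lambda_j$ be the distance from the input to the selected type at update $j$, with $\lambda_0=0$. Let $G\subseteq G^+$ be the inputs at updates $j-1$ and $j$. Choose $F\in\mathcal G$ at distance $\lambda_{j-1}$ from $G$ whose depth-$(m-j+1)$ type equals that of the current output. After padding $G^+$ with isolated nodes, identify its node set with $[n]$ so that this distance is attained.

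Form $F^+$ by adding to $F$ each edge of $G^+\setminus G$ that avoids the endpoints of $F\setminus G$. Those endpoints gain no edges, and every other node has only edges of $G^+$. So $F^+\in\mathcal G$, and it differs from $G^+$ in at most $(2D+1)\lambda_{j-1}$ edges. By the definition of types, $\mathrm{tp}_{m-j}(F^+)$ is a candidate. Therefore
$$\lambda_j\le(2D+1)\lambda_{j-1}+\eta,$$
which gives $\lambda_j=O(\sqrt n/\varepsilon')$ for all $j\le m$.

The error at an update is at most $n/m+O(\lambda_j)$. If $\gamma<Dn/2$, the cap on updates is never reached, and at most $Dn/m+2\gamma$ edges have arrived since the latest update. This gives the claimed error. If $\gamma\ge Dn/2$, the claim is immediate, since all statistics are $O(n)$. ∎
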